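# Exponential type large deviation inequalities and exact error exponents in quasi-likelihood analysis for diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract** An elliptic diffusion is observed $n$ times with step $h\to0$ and horizon $T=nh\ge1$. Quasi-likelihood analysis gives polynomial bounds for the probability that an estimator of the diffusion parameter errs by $r/\sqrt n$. We show that the true tail is in general not Gaussian. For bounded smooth coefficients, $nh^2\le1$, and volatility functions that touch each other to order at most $k$, we prove a large deviation inequality with exponent $\min\{r^2,T^{k/(k+1)}r^{2/(k+1)}\}$. The second term cannot be avoided. In a smooth scalar model with $m\ge2$ parameters and an initial density bounded below near some point, no estimator has error probabilities at a fixed distance below $\exp(-Cnh^{1-1/m})$ for all parameter values. For periodic coefficients with finite order of contact and an initial density bounded below, we obtain exact exponents at all speeds strictly between $\log n+nh^2$ and $n$. They are principal eigenvalues of Schrödinger type operators. We find the minimax exponent over all estimators and construct an estimator attaining it. For M and Bayes type estimators computed without macroscopic increments, we find the exact exponent when $r=O(\sqrt T)$, and up to small fixed errors in generalized linear volatility models.

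**Keywords** Large deviation · Quasi-likelihood analysis · Diffusion process · Principal eigenvalue · Minimax error exponent

## 1 Introduction

The theory of Ibragimov and Has'minskii (1981) controls the tail of an estimator by an inequality for the likelihood ratio random field,

$$P\Big[\sup_{|u|\ge r}Z_n(u)\ge e^{-cr^\gamma}\Big]\le Ce^{-cr^\gamma}.\tag{1}$$

For regular independent observations one expects $\gamma=2$, so that an error of fixed size has probability exponentially small in $n$. This is the scale of Bahadur's (1960) efficiency. Kutoyants (2004) developed the random field approach for ergodic diffusions.

For nonlinear processes (1) is hard to verify. Yoshida (2011) replaced its right-hand side by $C_Lr^{-L}$, showed that this suffices for convergence of moments, and proved the polynomial inequality for sampled ergodic diffusions. Uchida and Yoshida (2013) treated a finite horizon, and Yoshida (2021) surveys the many later applications. Nguyen (2026) obtains moment convergence for the exact maximum likelihood estimator, again from polynomial bounds.

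These results leave open how small the probabilities really are. Exact large deviation results are known for explicit statistics, such as the Ornstein–Uhlenbeck drift estimator (Florens-Landais and Pham 1999) and realized variance when the volatility is deterministic or conditioned upon (Djellout et al. 1999; Kanaya and Otsu 2012). We know of none for general parametric models of a state dependent volatility. We study this question for

$$dX_t=a(X_t,\tau)\,dt+b(X_t,\theta)\,dw_t,\qquad B=bb',\tag{2}$$

where $X_t\in\mathbb R^d$ is observed at $t_i=ih$, $0\le i\le n$. The parameter of interest is $\theta\in\mathbb R^m$, and $\tau$ is a nuisance parameter.

Although $\theta$ is estimated at rate $\sqrt n$, the speed of its large deviations is typically neither $n$ nor $T=nh$. The reason can be seen informally. Suppose that $|\theta-\theta^*|=r/\sqrt n$ and that $B(\cdot,\theta)-B(\cdot,\theta^*)$ vanishes to order $k$ at some point. The path stays within $\delta$ of this point with probability about $e^{-cT/\delta^2}$. The sample then carries information of order $r^2\delta^{2k}$ for separating the two values. Minimizing $T\delta^{-2}+r^2\delta^{2k}$, and comparing with an unconstrained path, suggests the exponent

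$$\Psi_n(r)=\min\big\{r^2,\ T^{k/(k+1)}r^{2/(k+1)}\big\}.\tag{3}$$

Our results are as follows.

1. For bounded smooth elliptic coefficients with order of contact at most $k$, and $nh^2\le1$, the random field of Yoshida (2011) satisfies (1) with $\Psi_n(r)$ in place of $r^\gamma$ (Theorem 1). No mixing condition is used.

2. Contact is forced when $m>d(d+1)/2$, and then every estimator suffers from it (Theorem 2). This needs smoothness, ellipticity and an initial density bounded below only near one point. In particular, (1) cannot hold with $\gamma=2$ locally uniformly in the parameter.

3. For periodic smooth coefficients with finite order of contact and an initial density bounded below, we determine the exact exponent of the random field and the exact minimax error exponent (Theorems 3 and 4). The exponent is required to be large compared with $\log n+nh^2$ and small compared with $n$. Increments larger than $h^{1/4}$ are discarded from the quasi-likelihood, unless the eigenvalues of $B$ vary by a factor less than three.

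4. In the same setting, M and Bayes type estimators satisfy

$$P\big[\sqrt n\,|\hat\theta_n-\theta^*|\ge r\big]=\exp\big\{-(1+o(1))\,T\,\mathcal J(r^2/T)\big\},\qquad \mathcal J(s)=\min_{|e|=1}\lambda\Big(\frac s2\,\Gamma[e,e]\Big)\tag{4}$$

(Theorem 5). Here $\Gamma(x)$ is the Fisher information of one Gaussian increment from $x$, and $\lambda(U)$ is the principal eigenvalue of $-\mathcal L+U$, where $\mathcal L$ is the generator. Formula (4) holds for $r=O(\sqrt T)$ in all these models, and for $r\le\epsilon_0\sqrt n$ in generalized linear ones. No estimator has a larger exponent throughout a neighborhood of radius $2r/\sqrt n$.

For small $s$, (4) gives the Gaussian tail predicted by the Fisher information. That prediction fails already at $r\asymp\sqrt T$, far below $\sqrt n$.

The proof of the exact results cuts the sample into blocks that each carry a bounded amount of information along the least favorable paths. On each block we use mixed normality, as in Dohnal (1987) and Genon-Catalot and Jacod (1993). The blocks are joined by sub- and supermultiplicativity, a classical device (Bahadur and Zabell 1979). The eigenvalue estimates are forms of the Fefferman–Phong uncertainty principle (Fefferman 1983) and of semiclassical localization (Simon 1983). They are collected in Sect. 7.

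We do not treat the large deviations of the drift estimator or exact constants at speed $n$. Our upper bounds require bounded coefficients, which the polynomial inequality of Yoshida (2011) does not.

## 2 Exponential type large deviation inequality

Let $\Theta\subset\mathbb R^m$ and $\mathcal T\subset\mathbb R^{m'}$ be bounded open convex sets. Throughout, $h=h_n\le1$, $h\to0$ and $T=nh\ge1$. We may take $b=B^{1/2}$. Unless it is said to be fixed, the true value $(\theta^*,\tau^*)\in\overline\Theta\times\overline{\mathcal T}$ may depend on $n$. The positive constants $c,C$ do not depend on it. We write $P$ and $E$ for the true law and expectation, $P_x$ and $E_x$ when $X_0=x$, and $y_n\ll y_n'$ when $y_n/y_n'\to0$.

**[S1]** The functions $a$ and $B$ are bounded and smooth, with bounded derivatives of all orders in all variables. Moreover, $\beta_0I\le B\le\beta_1I$ with $\beta_0>0$.

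**[S2]** For some integer $k\ge0$ and all $x,\theta,\theta'$,

$$\sum_{|\alpha|\le k}\big|\partial_x^\alpha\{B(x,\theta)-B(x,\theta')\}\big|\ge c\,|\theta-\theta'|.$$

Condition [S2] is akin to the supporting function condition of Uchida and Yoshida (2013). Suppose that $B$ is periodic in $x$ and real analytic near $\mathbb R^d\times\overline\Theta$. Then, by compactness, [S2] holds for some $k$ whenever the model is identifiable with nondegenerate Fisher information on $\overline\Theta$.

Put $\xi_i=h^{-1/2}(X_{t_{i+1}}-X_{t_i})$ and

$$\mathbb H_n(\theta,\tau)=-\frac12\sum_{i=0}^{n-1}\iota(\xi_i)\Big\{B(X_{t_i},\theta)^{-1}\big[(\xi_i-\sqrt h\,a(X_{t_i},\tau))^{\otimes2}\big]+\log\det B(X_{t_i},\theta)\Big\}.$$

We allow two choices of $\iota$. The choice $\iota\equiv1$ gives the quasi-log likelihood of Yoshida (2011). We call the choice $\iota(\xi)=1\{|\xi|\le h^{-1/4}\}$ *filtered*. The random field is

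$$\mathbb Z_n(\theta,\tau)=\exp\{\mathbb H_n(\theta,\tau)-\mathbb H_n(\theta^*,\tau)\}.$$

**Theorem 1** *Assume* [S1], [S2] *and $nh^2\le1$. For either choice of $\iota$, every initial law, and all $n$ and $r>0$,*

$$P\Big[\sup_{\sqrt n|\theta-\theta^*|\ge r,\ \tau\in\mathcal T}\mathbb Z_n(\theta,\tau)\ge e^{-c\Psi_n(r)}\Big]\le Ce^{-c\Psi_n(r)}.$$

We prepare some notation that is also used later. Write $B_\theta=B(\cdot,\theta)$, $B_*=B_{\theta^*}$, $b_*=B_*^{1/2}$ and $z_i=h^{-1/2}(w_{t_{i+1}}-w_{t_i})$. Under [S1], uniformly in $x$ and for every $p$,

$$E_xe^{c|\xi_0|^2}\le C,\quad E_x\xi_0=O(\sqrt h),\quad E_x\xi_0^{\otimes2}=B_*(x)+O(h),\quad\|\xi_0-b_*(x)z_0\|_p=O(\sqrt h).\tag{5}$$

We consider additive functionals $S=\sum_{i<n}\ell(X_{t_i},\xi_i)$ with

$$\ell(x,\xi)=\iota(\xi)\big\{G(x)[\xi^{\otimes2}-B_*(x)]-W(x)+\sqrt h\,H(x)\cdot\xi+hH'(x)\big\},\tag{6}$$

where $G$ is a symmetric matrix. Set $\mathsf v(G)=2\operatorname{tr}\{(GB_*)^2\}$, the variance of $G[(b_*z_0)^{\otimes2}]$.

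The functional $\log\mathbb Z_n(\theta,\tau)$ has this form, with

$$G_\theta=\tfrac12(B_*^{-1}-B_\theta^{-1}),\qquad W_\theta=\tfrac12\big\{\operatorname{tr}(B_\theta^{-1}B_*)-d+\log\det(B_\theta B_*^{-1})\big\}$$

and $|H|+|H'|\le C|G_\theta|$. Let

$$D_\theta=\tfrac12\operatorname{tr}\big\{(B_*^{-1}(B_\theta-B_*))^2\big\}.$$

Then, pointwise in $x$,

$$|G_\theta|^2\asymp W_\theta\asymp D_\theta,\qquad W_\theta=\tfrac12D_\theta+O(D_\theta^{3/2}),\qquad\mathsf v(G_\theta)=D_\theta+O(D_\theta^{3/2}).\tag{7}$$

**Lemma 1** *Let $\gamma=|G|+|W|+|H|+|H'|$ at the point $x$. If $\gamma$ is smaller than a constant depending only on* [S1]*, then*

$$E_xe^{\ell(x,\xi_0)}=1-W+\tfrac12\mathsf v(G)+O\big(W^2+\gamma^3+\sqrt h\,\gamma^2+h\gamma\big).$$

*Proof* By (5), $E_x\ell=-W+O(h\gamma)$ and $E_x\ell^2=\mathsf v(G)+W^2+O(\sqrt h\gamma^2)$. The filter acts only on an event of probability $O(e^{-c/\sqrt h})$. Since $|\ell|\le C\gamma(1+|\xi_0|^2)$, we also have $E_x[|\ell|^3e^{|\ell|}]\le C\gamma^3$. □

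A family of vector valued functions $g$ on $\mathbb R^d$ is said to be *of type $k$* if it is bounded in $C^{k+1}$ and $\sum_{|\alpha|\le k}|\partial^\alpha g|\ge c$ everywhere. By [S2], $D_\theta=|\theta-\theta^*|^2|g|^2$ with $g$ in such a family.

Write $\|p\|$ for the norm of the coefficients of a polynomial $p$. We often use the following consequence of compactness.

**(P)** On a fixed ball, the measure of $\{|p|\le t\|p\|\}$ tends to zero as $t\to0$, uniformly over nonzero polynomials of degree at most $k$.

*Proof of Theorem 1* Let $\epsilon=|\theta-\theta^*|>0$. Lemma 1 and (7) show that, for a small fixed $s>0$, one factor of $\mathbb Z_n^s$ has conditional expectation at most $1-cD_\theta+Ch^2$. Hence $E[\mathbb Z_n^s\exp\{c\sum_iD_\theta(X_{t_i})\}]\le C$. By Schwarz's inequality,

$$E\,\mathbb Z_n(\theta,\tau)^{s/2}\le C\Big(E\exp\Big\{-c\sum_{i<n}D_\theta(X_{t_i})\Big\}\Big)^{1/2}.$$

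Put $\rho=\epsilon/\sqrt h$, $\delta=\delta_0\min\{1,\rho^{-1/(k+1)}\}$ and $N=\lceil\delta^2/h\rceil$. Then $Nh\asymp\delta^2$. For every $x$, Taylor's formula gives $\delta^{-k}g(x+\delta y)=p(y)+O(\delta)$ on $|y|\le1$, with $\|p\|\ge c$. If $\delta_0$ is small, (P) shows that $D_\theta\ge c\epsilon^2\delta^{2k}$ on a fixed proportion of the ball of radius $\delta$ about $x$.

Let

$$Y=\sum_{N\le i<2N}\min\{D_\theta(X_{t_i}),\epsilon^2\delta^{2k}\},\qquad \bar y=N\epsilon^2\delta^{2k}.$$

We have $0\le Y\le\bar y\le C$. The Gaussian lower bound for the transition density (Aronson 1968) gives $E_xY\ge c\bar y$. Thus $E_xe^{-cY}\le e^{-c'\bar y}$. We apply this to $\lfloor n/2N\rfloor$ successive blocks. Since $n\epsilon^2\delta^{2k}\asymp\Psi_n(|u|)$ for $u=\sqrt n(\theta-\theta^*)$, we obtain

$$E\,\mathbb Z_n(\theta,\tau)^{s/2}\le Ce^{-c\Psi_n(|u|)}.\tag{8}$$

Fix $p>m+m'$. Burkholder's inequality, (5) and $nh^2\le1$ give $\|\partial_{(u,\tau)}\log\mathbb Z_n\|_{2p}\le C(1+|u|)$. Let $O$ be the intersection of $\sqrt n(\Theta-\theta^*)$ with a unit ball centered at one of its points. By convexity, Sobolev's inequality holds on $O\times\mathcal T$ with a uniform constant. Applied to $\mathbb Z_n^{s/4p}$, it yields

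$$\sup_{O\times\mathcal T}\mathbb Z_n^{s/4}\le C\int_{O\times\mathcal T}\mathbb Z_n^{s/4}\big(1+|\partial_{(u,\tau)}\log\mathbb Z_n|^p\big)\,du\,d\tau.$$

Take expectations, use Schwarz's inequality and (8), and sum over a covering of $\{|u|\ge r\}$. Since $\Psi_n(r)\ge r^{2/(k+1)}$ for $r\ge1$, we get $E\sup_{|u|\ge r,\tau}\mathbb Z_n^{s/4}\le Ce^{-c\Psi_n(r)}$ for $r\ge2$. Markov's inequality gives the assertion for these $r$. For $r<2$ we enlarge $C$. □

## 3 A lower bound for arbitrary estimators

In this section we assume only that (2) defines a nonexplosive Markov process for each parameter value, together with a local condition.

**[L]** Condition [S1] holds for $x$ in some ball centered at $x_0$. On this ball the law of $X_0$ dominates a positive multiple of Lebesgue measure, uniformly in the parameter.

Let $k_0\ge1$ be an integer such that

$$\frac{d(d+1)}2\binom{d+k_0-1}{d}<m.\tag{9}$$

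For $d=1$ and $m\ge2$ we can take $k_0=m-1$. Write $P_\theta$ for the law of the sample under $(\theta,\tau^*)$, and $\|P_\theta\wedge P_{\theta'}\|$ for the mass of the common part of two such laws.

**Theorem 2** *Assume* [L] *and* (9)*. Suppose that $\epsilon_n^2/h\to\infty$ and that the closed ball of radius $\epsilon_n$ about $\theta^*$ lies in $\Theta$. Then, for large $n$, every estimator $\check\theta_n$ satisfies*

$$\sup_{|\theta-\theta^*|=\epsilon_n}P_\theta\big[|\check\theta_n-\theta|\ge\epsilon_n\big]\ge\exp\big\{-C\,T^{k_0/(k_0+1)}(n\epsilon_n^2)^{1/(k_0+1)}\big\}.$$

*This holds even if the drift is known.*

*Proof* The left-hand side of (9) counts the derivatives of $B_\theta$ at $x_0$ of order less than $k_0$. By the Borsuk–Ulam theorem, they all agree at two antipodal points $\theta_\pm$ of the sphere $|\theta-\theta^*|=\epsilon_n$. Hence, near $x_0$,

$$|B_{\theta_+}(x)-B_{\theta_-}(x)|\le C\epsilon_n|x-x_0|^{k_0}.\tag{10}$$

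The events $\{|\check\theta_n-\theta_\pm|<\epsilon_n\}$ are disjoint. So one of the two error probabilities is at least $\frac12\|P_{\theta_+}\wedge P_{\theta_-}\|$.

Let $\delta=\kappa(h/\epsilon_n^2)^{1/(2k_0+2)}$ and $N=\lceil\delta^2/h\rceil$. Then $\delta\to0$ and $N\to\infty$. Let $K$ be the ball of radius $\delta$ about $x_0$. Consider a block of between $N$ and $2N$ observations starting in $K$.

Compose the coefficients with a smooth map into the ball of [L] that is the identity near $x_0$ and constant far away. Then [S1] and (10) hold globally. The laws of the block change by $o(1)$ in total variation, because its duration tends to zero.

By Lemma 5(a), each of these laws has Hellinger affinity at least $(1-Ch)^{2N}\to1$ with the law of the chain with transitions $N_d(x,hB_{\theta_\pm}(x))$. By (10) and the chain rule, the Kullback–Leibler divergence between the two chains is at most

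$$CN\epsilon_n^2\delta^{2k_0}\le C\kappa^{2k_0+2}.$$

The block ends in $K$ with probability at least $2c_1>0$, where $c_1$ does not depend on $\kappa$. For small $\kappa$, Pinsker's inequality shows that the common part of the two block laws gives this event mass at least $c_1$.

The minimum of two products is at least the product of the minima. Therefore

$$\|P_{\theta_+}\wedge P_{\theta_-}\|\ge c\,\delta^dc_1^{\,n/N}\ge e^{-CT/\delta^2}.\qquad\square$$

*Remark 1* For fixed $\epsilon_n=\epsilon$ and $\theta^*$, the points $\theta_\pm$ do not depend on $n$. Thus, under [L] and (9), no estimator has error probabilities exponentially small in $n$ at every parameter value.

*Remark 2* Theorems 1 and 2 match when $k=k_0$. An example is $d=1$ with $\log B$ a general trigonometric polynomial of degree $l$, where $m=2l+1$ and $k=m-1$. If $h=n^{-\alpha}$ with $1/2\le\alpha\le1$, and [L] holds, the largest $\gamma$ for which (1) holds uniformly in the parameter is then $2-2\alpha(m-1)/m$.

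## 4 Exponential moments of additive functionals

To obtain exact exponents we add the following condition.

**[S3]** The coefficients are $2\pi$-periodic in each coordinate of $x$. On $[0,2\pi)^d$ the law of $X_0$ dominates a positive multiple of Lebesgue measure, uniformly in the parameter.

This includes the stationary diffusion on the torus $\mathbb T^d$. Upper bounds will also use

**[S4]** Either $\mathbb H_n$ is filtered, or $\beta_1<3\beta_0$.

Let $\mathcal L$ be the true generator on $\mathbb T^d$ and $\nu$ its invariant probability. Let $\lambda(U)$ be the principal eigenvalue of $-\mathcal L+U$, so that

$$\lambda(U)=-\lim_{t\to\infty}t^{-1}\log E_x\exp\Big\{-\int_0^tU(X_s)\,ds\Big\}.$$

The map $\lambda$ is increasing and concave, and $\lambda(0)=0$ (Donsker and Varadhan 1975). In particular, $\lambda(tU)\ge t\lambda(U)$ for $0\le t\le1$.

Consider potentials $U_n=\rho_n^2|g_n|^2$, where the $g_n$ are periodic and of type $k$, and $0<\rho_n\le Ch^{-1/2}$. Put

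$$\lambda_n=\lambda(U_n),\qquad V_n=hU_n,\qquad\sigma_n=h\lambda_n.$$

We say that a sequence of functionals (6) *has potential $U_n$* if the following holds.

**[H]** We have $h\ll\lambda_n$ and $\|G\|_{C^{k+1}}\le C\rho_n\sqrt h$. For some $C_0$, uniformly in $x$,

$$|G|^2+|H|^2+|H'|^2\le C_0V_n+o(\sigma_n),\qquad\big|W-\tfrac12\mathsf v(G)-V_n\big|\le C_0V_n^{3/2}+o(\sigma_n).$$

By (7), $\frac12\log\mathbb Z_n(\theta_n,\tau_n)$ has potential $D_{\theta_n}/8h$, provided $h\ll\lambda_n$.

### 4.1 Limit of one block

Suppose that $\sigma_n\to0$, and let $N=N_n$ satisfy $N\sigma_n\to R\in(0,\infty)$. Start the process at arbitrary points $x_n$. Let $S_N$ be the sum of the first $N$ terms of $S$, and put

$$I_n=\int_0^{Nh}U_n(X_t)\,dt,\qquad A_n=\sum_{i<N}\mathsf v(G)(X_{t_i}).$$

**Lemma 2** *Assume* [S1], [S3] *and* [H]*. Every subsequence has a further subsequence along which one of the following holds.*

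(i) *Both $I_n$ and $\sum_{i<N}V_n(X_{t_i})$ tend to infinity in probability.*

(ii) *The variables $\max_{i<N}V_n(X_{t_i})/\sigma_n$ are tight, and*

$$(S_N,I_n,A_n)\to^d\big(\sqrt A\,\zeta-\tfrac12A-I,\ I,\ A\big),$$

*where $I>0$ and $\zeta$ is standard normal and independent of $(I,A)$. If $\lambda_n\to\infty$, then $\sqrt{\lambda_n}(X_{Nh}-x_n)$ converges jointly to a nondegenerate normal vector, and $\zeta$ is independent of all the other limits.*

*Case* (ii) *can be chosen if $\lambda_n$ is bounded. It can also be chosen if $U_n=O(\lambda_n)$ on a ball containing $x_n$ whose radius is a fixed multiple of $\lambda_n^{-1/2}$.*

*Proof* We may assume that the true parameter and $x_n\in\mathbb T^d$ converge, and that $\lambda_n$ converges in $[0,\infty]$.

Suppose first that $\lambda_n\to\infty$, and put $\delta=\lambda_n^{-1/2}$. Lemma 3 gives $\rho_n\delta^{k+1}\le C$. By Taylor's formula,

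$$\delta\rho_ng_n(x_n+\delta y)=p_n(y)+o(1)\tag{11}$$

locally uniformly, where $p_n$ is a polynomial of degree at most $k$. Lemma 3(a) also gives $\|p_n\|\ge c$. The process $\delta^{-1}(X_{\delta^2s}-x_n)$ converges to a nondegenerate Brownian motion.

If $\|p_n\|\to\infty$, we may assume that $p_n/\|p_n\|$ converges. After division by $\|p_n\|^2$, both quantities in (i) converge in law to the integral of the square of a nonzero polynomial along this Brownian motion. This integral is positive, so (i) holds.

Otherwise we may assume that $p_n\to p\ne0$. This is the case under the last condition of the lemma. The function $\sigma_n^{-1/2}G(x_n+\delta y)$ is also a polynomial of degree at most $k$ up to $o(1)$, and it is locally bounded by [H]. So it converges locally uniformly along a subsequence.

If $\lambda_n$ is bounded, then $\lambda_n\asymp\rho_n^2$ by Lemma 3. In this case $U_n/\lambda_n$ and $\sigma_n^{-1/2}G$ converge uniformly along a subsequence, without rescaling of space. The limit of $g_n$ has only zeros of finite order, so the limit of $U_n/\lambda_n$ is positive almost everywhere.

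In all cases other than (i), the tightness in (ii) follows. On $\{V_n\le C\sigma_n\}$, replace $\ell(X_{t_i},\xi_i)$ by

$$G[(b_*z_i)^{\otimes2}-B_*]-\tfrac12\mathsf v(G)-V_n,$$

with the coefficients evaluated at $X_{t_i}$. By (5), [H] and $h^2\ll\sigma_n$, the error has conditional mean and variance $o(\sigma_n)$. Hence $S_N$ changes by $o_P(1)$.

If $\lambda_n\to0$, then $Nh\to\infty$. Uniform ergodicity on the torus shows that $A_n$ converges to a constant, and that $I_n$ and $\sum_{i<N}V_n(X_{t_i})$ converge to the same positive constant. The martingale central limit theorem gives (ii).

In the remaining cases consider the two processes

$$\sqrt{\lambda_n}\,w_{s/\lambda_n},\qquad\sqrt{\sigma_n}\sum_{i<\lfloor s/\sigma_n\rfloor}(z_i^{\otimes2}-I_d).$$

They converge jointly to independent Brownian motions, since $z_i$ and $z_i^{\otimes2}$ are uncorrelated. The limit of $X$, rescaled if $\lambda_n\to\infty$, is a functional of the first. The martingale part of $S_N$ is an integral with respect to the second, and its integrand converges. By Theorem 2.2 of Kurtz and Protter (1991), the integral converges jointly. Given the first Brownian motion, its limit is $N(0,A)$. The Riemann sums converge jointly to $A$ and $I$. □

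### 4.2 The whole sample

**Proposition 1** *Assume* [S1]–[S3] *and* [H].

(a) *If $1\ll T\lambda_n\ll n$, then $Ee^S\ge\exp\{-(1+o(1))T\lambda_n\}$.*

(b) *Suppose in addition that $S=\frac12\log\mathbb Z_n(\theta_n,\tau^*)$ and $|\theta_n-\theta^*|\le C\rho_n\sqrt h$. Then the same lower bound holds for $P[\mathbb Z_n(\theta_n,\tau^*)\ge1]$ and for $\|P_{\theta^*}\wedge P_{\theta_n}\|$.*

(c) *There is $v_0>0$, depending only on $C_0$ and the model, with the following property. Suppose that $\sup V_n\le v_0$, or else that* [S4] *holds, $S=\frac12\log\mathbb Z_n(\theta_n,\tau_n)$ and $V_n=D_{\theta_n}/8$. If $1\ll\Lambda_n\ll n$ and $\Lambda_n\le T\lambda_n$, then*

$$Ee^S\le\exp\{-(1-o(1))\Lambda_n\}.$$

*Proof* It suffices to argue along subsequences. So we assume that $\lambda_n$ is bounded or tends to infinity, and that $\sigma_n$ converges.

(a) Here $\sigma_n\to0$. Fix $\eta>0$ and take $K_n$ and a large $R$ from Lemma 4. Let $N=\lceil R/\sigma_n\rceil$. For starting points in $K_n$, case (ii) of Lemma 2 applies. Integrating $\exp(\sqrt A\zeta-A/2)$ over $\zeta$ gives one. Fatou's lemma and Lemma 4 therefore yield

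$$\liminf_n\inf_{x\in K_n}E_x[e^{S_N};X_{Nh}\in K_n]\ge e^{-(1+\eta)R}.$$

Divide the sample into blocks of length $N$, except for a last one of length between $N$ and $2N$. The same argument bounds the contribution of the last block below by a positive constant. There are $(1+o(1))T\lambda_n/R$ blocks, and

$$P[X_0\in K_n]\ge c\min\{1,\lambda_n^{-d/2}\}=e^{-o(T\lambda_n)}.$$

The Markov property gives (a), since $\eta$ is arbitrary.

(b) By (7) and [H], now $A=2I$. The limit of $S_N$ is positive exactly when $\zeta>\sqrt{2I}$. This has conditional probability at least $c_\eta e^{-(1+\eta)I}$. By Jensen's inequality and Lemma 4,

$$\liminf_n\inf_{x\in K_n}P_x[S_N>0,\ X_{Nh}\in K_n]\ge c_\eta e^{-(1+\eta)^2R}.\tag{12}$$

Choose $R$ so large that $c_\eta\ge e^{-\eta R}$. Requiring this event in every block proves the first bound.

For the second, let $(1+r_i)^2$ be the exact likelihood ratio of the $i$th transition. Lemma 3 implies $|\theta_n-\theta^*|^2\le Ch\rho_n^2\ll\lambda_n$. On $\{V_n\le C\sigma_n\}$, Lemma 5(b) then shows that $r_i-\frac12G_{\theta_n}[\xi_i^{\otimes2}-B_*]$ has conditional second moment $o(\sigma_n)$. A likelihood ratio has mean one, so

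$$E[r_i\mid X_{t_i}]=-\tfrac12E[r_i^2\mid X_{t_i}]=-\tfrac18D_{\theta_n}(X_{t_i})+o(\sigma_n).$$

It follows that $\max_{i<N}|r_i|=o_P(1)$ and $\sum_{i<N}r_i^2=\frac14\sum_{i<N}D_{\theta_n}(X_{t_i})+o_P(1)$. The exact log likelihood ratio of the block is thus

$$2\sum_{i<N}r_i-\sum_{i<N}r_i^2+o_P(1)=2S_N+o_P(1).$$

So (12) holds with the exact log likelihood ratio in place of $S_N$. Where the ratio exceeds one, the common part of the two block laws is the true law. We multiply over the blocks as in the proof of Theorem 2.

(c) We first show that, for some $q>1$,

$$E_xe^{q\ell(x,\xi_0)}\le\exp\{-cV_n(x)+o(\sigma_n)\}\quad\text{uniformly in }x.\tag{13}$$

Where $V_n\le v_0$, Lemma 1 and [H] show that the left-hand side equals

$$1-qV_n+\tfrac12q(q-1)\mathsf v(G)+O\big(V_n^{3/2}+\sqrt hV_n+h\sqrt{V_n}\big)+o(\sigma_n).$$

Since $h^2\ll\sigma_n$, this gives (13) when $q-1$ and $v_0$ are small.

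Points with $V_n>v_0$ occur only under the second alternative. We claim that $E_xe^{q'\ell}$ is then bounded for some $q'>1$. A continuous martingale $M$ starting from zero, with terminal bracket at most a deterministic matrix $\Sigma$, satisfies

$$E\exp\big(\tfrac t2\Sigma^{-1}[M^{\otimes2}]\big)\le(1-t)^{-d/2}\qquad(0\le t<1).$$

This follows by averaging its exponential supermartingales over a normal parameter.

If $\beta_1<3\beta_0$, apply this to the martingale part of $\xi_0$ with $\Sigma=\beta_1I_d$. The claim follows from $\frac12G_{\theta_n}\le\frac14(\beta_1/\beta_0-1)\Sigma^{-1}$. In the filtered case, stop $X$ on leaving a small fixed ball about $x$, so that we may take $\Sigma=\frac32B_*(x)$. Then $\frac12G_{\theta_n}\le\frac38\Sigma^{-1}$. The exit occurs before time $h$ with probability at most $Ce^{-c/h}$, while $\ell\le Ch^{-1/2}$. The claim follows again.

Take $1<q<\min\{q',2\}$ with $q-1$ small. By uniform integrability and (5), $E_xe^{q\ell}$ differs by $o(1)$ from the Hellinger integral of order $q/2$ between $N_d(0,B_{\theta_n}(x))$ and $N_d(0,B_*(x))$. That integral is at most $1-c$ where $V_n>v_0$. This proves (13).

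If $\lim\sigma_n>0$, Lemma 3(a) gives $\sigma_n\le C\min V_n+C\sqrt h$. Then (13) implies $Ee^S\le e^{-cn}$, which suffices.

Let $\sigma_n\to0$, and take $R$ and $N$ as before. By (13),

$$E_x\exp\Big\{qS_N+c\sum_{i<N}V_n(X_{t_i})\Big\}\le1+o(1).$$

In case (i) of Lemma 2, Hölder's inequality gives $E_{x_n}e^{S_N}\to0$. In case (ii), $e^{S_N}$ is uniformly integrable, and its expectation tends to $Ee^{-I}=\lim E_{x_n}e^{-I_n}$. By Lemma 4,

$$\limsup_n\sup_xE_xe^{S_N}\le e^{-(1-\eta)R}.$$

Multiply over $\lfloor n/N\rfloor$ blocks. By (13), the remaining observations contribute a factor at most $1+o(1)$. □

## 5 Exact exponents for the random field and the minimax risk

Define

$$\Lambda_n(\theta;\theta^*,\tau^*)=T\,\lambda\Big(\frac{D_\theta}{8h}\Big).$$

We call a sequence $\Lambda_n$ *intermediate* if $\log n+nh^2\ll\Lambda_n\ll n$.

**Theorem 3** *Assume* [S1]–[S4]*. Let $F_n\subset\overline\Theta$, and suppose that $\Lambda_n=\inf_{\theta\in F_n}\Lambda_n(\theta;\theta^*,\tau^*)$ is intermediate. Then*

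$$P\Big[\sup_{F_n\times\overline{\mathcal T}}\mathbb Z_n\ge1\Big]=\exp\{-(1+o(1))\Lambda_n\}.$$

*Moreover, for any $y_n\ge0$,*

$$P\Big[\sup_{F_n\times\overline{\mathcal T}}\mathbb Z_n\ge e^{-y_n}\Big]\le\exp\{\tfrac12y_n-(1-o(1))\Lambda_n\}.\tag{14}$$

*Inequality* (14) *holds for every intermediate $\Lambda_n$ not exceeding the infimum, whether or not the infimum is intermediate.*

*Proof* Let $\Omega_n=\{\sum_i|\xi_i|^2\le n^2\}$. By (5), $P[\Omega_n^c]\le e^{-cn^2}$ for large $n$. On $\Omega_n$, the function $\mathbb H_n$ has Lipschitz constant at most $Cn^2$. Take an $n^{-2}$-net of $F_n\times\overline{\mathcal T}$ with at most $n^C$ points. Proposition 1(c) applies to every sequence of net points, and hence uniformly over the net. Markov's inequality and a union bound give (14).

For the lower bound, apply Proposition 1(b) to points $\theta_n\in F_n$ that asymptotically attain the infimum. □

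The same eigenvalue determines what any estimator can achieve. Let $\psi:\overline\Theta\to\mathbb R^l$ be continuous, and let $|\cdot|_\infty$ be the maximum norm. For $\epsilon_n>0$ put

$$\Lambda_n^\psi=\inf\big\{\Lambda_n(\theta;\theta^*,\tau^*):\ \theta,\theta^*\in\overline\Theta,\ \tau^*\in\overline{\mathcal T},\ |\psi(\theta)-\psi(\theta^*)|_\infty>2\epsilon_n\big\}.$$

Fix any $\tau^\star\in\mathcal T$. Using the filtered $\mathbb H_n$, define

$$\mathcal C_n=\big\{\theta:\ \mathbb H_n(\theta,\tau^\star)>\mathbb H_n(\theta',\tau^\star)\text{ whenever }|\psi(\theta')-\psi(\theta)|_\infty>2\epsilon_n\big\}.$$

Let $\psi_n^\circ$ be the center of the smallest coordinate box containing $\psi(\mathcal C_n)$, and let $\psi_n^\circ=0$ if $\mathcal C_n$ is empty. The construction follows the idea of Huber (1968). The two-point bound below is of the type due to Chernoff (1952); see Puhalskii and Spokoiny (1998) for its general role in minimax large deviations.

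**Theorem 4** *Assume* [S1]–[S3]*, and suppose that $\Lambda_n^\psi$ is intermediate. Then*

$$\inf_{\check\psi_n}\ \sup_{\theta,\tau}\ P_{\theta,\tau}\big[|\check\psi_n-\psi(\theta)|_\infty>\epsilon_n\big]=\exp\{-(1+o(1))\Lambda_n^\psi\},$$

*where the infimum is over all estimators. The estimator $\psi_n^\circ$ attains this exponent.*

*Proof* Choose triples that asymptotically attain $\Lambda_n^\psi$. No estimate is within $\epsilon_n$ of both $\psi(\theta)$ and $\psi(\theta^*)$. So the maximal error probability is at least $\frac12\|P_{\theta^*}\wedge P_\theta\|$, and Proposition 1(b) gives the lower bound.

The images of any two points of $\mathcal C_n$ are within $2\epsilon_n$ of each other. Hence $|\psi_n^\circ-\psi(\theta^*)|_\infty\le\epsilon_n$ whenever $\theta^*\in\mathcal C_n$. Apply (14) with $y_n=0$ and $F_n=\{\theta:|\psi(\theta)-\psi(\theta^*)|_\infty>2\epsilon_n\}$. It gives

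$$P[\theta^*\notin\mathcal C_n]\le\exp\{-(1-o(1))\Lambda_n^\psi\}.$$

The bound is uniform because the true value may depend on $n$. □

## 6 M-estimators and Bayes type estimators

Fix $(\theta^*,\tau^*)\in\Theta\times\mathcal T$. Let $\hat\theta_n$ be any one of the following:

- the $\theta$-component of a maximizer of $\mathbb H_n$ on $\overline\Theta\times\overline{\mathcal T}$;
- the mean of $\theta$ under the density proportional to $e^{\mathbb H_n}\pi$, where the prior density $\pi$ is bounded above and away from zero;
- either of these with $\tau$ held at an arbitrary dummy value.

These include the estimators of the diffusion parameter in Yoshida (2011). Put

$$\Gamma(x)[v,v]=\tfrac12\operatorname{tr}\big\{(B_*^{-1}\partial_\theta B(x,\theta^*)[v])^2\big\},$$

and define $\mathcal J$ by (4). To reach errors of fixed size we use a structural condition.

**[G]** We have $B(x,\theta)=\Phi(x,\mathsf f(x)\theta)$, where the matrix function $\mathsf f$ is smooth, $\Phi$ is smooth near the closure of the range of its arguments, and both are periodic in $x$. Moreover, $|B(x,\theta)-B(x,\theta')|\ge c|\mathsf f(x)(\theta-\theta')|$.

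Condition [G] holds if any one of $B$, $B^{1/2}$, $B^{-1}$ and $\log B$ is affine in $\theta$.

**Theorem 5** *Assume* [S1]–[S4]*. There is $\epsilon_0>0$ with the following property. Suppose that $J_n=T\mathcal J(\epsilon_n^2/h)$ is intermediate, and that either*

(i) *$\epsilon_n=O(\sqrt h)$, or*

(ii) [G] *holds and $\epsilon_n\le\epsilon_0$.*

*Then*

$$P\big[|\hat\theta_n-\theta^*|\ge\epsilon_n\big]=\exp\{-(1+o(1))J_n\}.\tag{15}$$

*Furthermore, every estimator $\check\theta_n$ satisfies*

$$\sup_{|\theta-\theta^*|\le2\epsilon_n}P_\theta\big[|\check\theta_n-\theta|\ge\epsilon_n\big]\ge\exp\{-(1+o(1))J_n\}.\tag{16}$$

*Proof* Write $\epsilon=\epsilon_n$. Since $J_n\le Cn\epsilon^2$, we have $n^{-1}\ll\epsilon$.

(a) *Localization.* Let $\mathcal M_n$ be the set of $\theta$ such that, for some $\tau$,

$$\mathbb H_n(\theta,\tau)\ge\max_{\theta'}\mathbb H_n(\theta',\tau)-(2m+2m'+1)\log n.$$

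On $\Omega_n$, the function $\mathbb H_n$ is within a constant of its maximum on an $n^{-2}$-neighborhood of a maximizer. So the posterior mass outside $\mathcal M_n$ is at most $C/n$. In every case, $\hat\theta_n$ lies within $C/n$ of the convex hull of $\mathcal M_n$ on $\Omega_n$.

For a large constant $M\ge2$ we have $\Lambda_n(\theta;\theta^*,\tau^*)\ge10J_n$ whenever $|\theta-\theta^*|\ge M\epsilon$. Under (i) this follows from Lemma 3(b). Under (ii) it follows from Lemma 3(c) and $D_{\theta^*+v}\asymp\Gamma[v,v]$, and $M$ then depends only on the model. Let $\Omega_n'$ be the part of $\Omega_n$ on which $\mathcal M_n$ lies within $M\epsilon$ of $\theta^*$. By (14), for large $n$,

$$P[(\Omega_n')^c]\le e^{-9J_n}.\tag{17}$$

(b) *Potentials.* Let $\dot G[v]$ be the derivative of $G_\theta$ at $\theta^*$, so that $\mathsf v(\dot G[v])=\Gamma[v,v]$. Under [G] we have $\Gamma[v,v]\asymp|\mathsf fv|^2$ and, for $0\le s\le1$,

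$$\partial_sG_{\theta^*+sv}=\dot G[v]+O(|\mathsf fv|^2),\qquad\partial_sW_{\theta^*+sv}=s\Gamma[v,v]+O(|\mathsf fv|^3).\tag{18}$$

Under (i) the same expansions hold with $|v|$ in the remainders. For $|v|=O(\epsilon)$ these remainders contribute only to the $o(\sigma_n)$ terms of [H], since then $\sigma_n\asymp\epsilon^2$.

For $0<\kappa\le\frac12$ define

$$S^{v,\kappa}(\tau)=\kappa^{-1}\{\mathbb H_n(\theta^*+v,\tau)-\mathbb H_n(\theta^*+(1-\kappa)v,\tau)\},$$

and let $S^{v,0}$ be the limit as $\kappa\to0$. Let $\epsilon/2\le|v|\le M\epsilon$, $|v'|\le2M\epsilon$ and $0\le t\le\frac12$. Computing $W-\frac12\mathsf v(G)$ from (18), we find that [H] holds as follows.

| Functional | $V_n$ |
|---|---|
| $S^{v,\kappa}(\tau)$ | $\frac12(1-\kappa)\Gamma[v,v]$ |
| $(1+t)S^{v,0}(\tau^*)$ | $\frac12(1-t^2)\Gamma[v,v]$ |
| $S^{v,0}(\tau^*)+\frac12\{\mathbb H_n(\theta^*+v+v',\tau)-\mathbb H_n(\theta^*+v,\tau)\}$ | $\frac12\Gamma[v,v]+\frac18\Gamma[v',v']$ |
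| $\frac12\log\mathbb Z_n(\theta^*+2v,\tau^*)$ | $\frac12\Gamma[v,v]$ |

The potentials are of the required type by [S2], on letting $\theta$ tend to $\theta'=\theta^*$. The constant $C_0$ depends only on the model. Choose $\epsilon_0$ so small that all these parameter values lie in $\Theta$ and $\sup V_n\le v_0$. Under (i) this is automatic for large $n$.

(c) *Upper bound.* Fix $0<\eta\le\frac14$. On $\Omega_n'$, the event in (15) implies that $\theta^*+v\in\mathcal M_n$ for some $v$ with $(1-\eta)\epsilon\le|v|\le M\epsilon$. Then $S^{v,\eta}(\tau)\ge-C\eta^{-1}\log n$ for some $\tau$. By the first row of the table, the corresponding $T\lambda_n$ is at least $(1-\eta)^3J_n$. Proposition 1(c), a polynomial net and (17) give the upper bound in (15).

(d) *Lower bound.* Let $e$ attain the minimum defining $J_n$. Put $v=(1+2\eta)\epsilon e$, $U=\Gamma[v,v]/2h$ and $J'=T\lambda(U)$. Then $J_n\le J'\le(1+2\eta)^2J_n$. For $S=S^{v,0}(\tau^*)$, Proposition 1 gives $Ee^S=e^{-(1+o(1))J'}$. Define $dQ=e^S\,dP/Ee^S$. We show that three events have $Q$-probability tending to zero.

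First, the second row with $t=\eta/2$ gives

$$Q[S>\eta J']\le\exp\{-(t\eta-t^2-o(1))J'\}\to0.$$

Second, the same row gives $Ee^{3S/2}\le1$ for large $n$. By Hölder's inequality and (17),

$$Q[(\Omega_n')^c]\le\exp\{-3J_n+(1+o(1))J'\}\to0.$$

Third, let $\eta\epsilon\le|v'|\le2M\epsilon$ and $U'=\Gamma[v',v']/8h$. Then $T\lambda(U')\ge\eta^2J_n/4$. By Lemma 3(c), there is a constant $L=L(\eta)\ge1$ with $\lambda(LU')\ge2\lambda(U)$. Concavity yields

$$\lambda(U+U')\ge(1-L^{-1})\lambda(U)+L^{-1}\lambda(U+LU')\ge(1+L^{-1})\lambda(U).$$

Use the third row, Proposition 1(c) and a polynomial net in $(v',\tau)$. The $Q$-probability that $\Omega_n$ occurs and $\theta^*+v+v'\in\mathcal M_n$ for some such $v'$ is at most $n^C\exp\{-(L^{-1}-o(1))J'\}$, which tends to zero.

Outside these three events, $\mathcal M_n$ lies within $\eta\epsilon$ of $\theta^*+v$. Hence $|\hat\theta_n-\theta^*|\ge\epsilon$, and also $S\le\eta J'$. Consequently,

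$$P[|\hat\theta_n-\theta^*|\ge\epsilon]\ge\tfrac12e^{-\eta J'}Ee^S$$

for large $n$. Letting $\eta\to0$ proves (15).

(e) *Optimality.* Apply Proposition 1(b) to the last row with $v=\epsilon e$. The two-point argument for $\theta^*$ and $\theta^*+2v$ gives (16). □

We next describe $\mathcal J$. Let $\gamma_*$ be the smallest eigenvalue of the Fisher information $\int\Gamma\,d\nu$. Let $k_*\le k$ be the largest order of a zero of $x\mapsto\partial_\theta B(x,\theta^*)[e]$ over $|e|=1$. By linear algebra, $k_*\ge k_0$ whenever (9) holds.

**Proposition 2** *Under* [S1]–[S3]*,*

$$\mathcal J(s)\sim\tfrac12\gamma_*s\quad(s\to0),\qquad\mathcal J(s)\asymp s^{1/(k_*+1)}\quad(s\to\infty).$$

*If $\Gamma(\cdot)[e,e]$ is nonconstant for some eigenvector $e$ belonging to $\gamma_*$, then $\mathcal J(s)<\frac12\gamma_*s$ for every $s>0$.*

*Proof* First order perturbation of a simple eigenvalue gives $\lambda(sU)/s\to\int U\,d\nu$ as $s\to0$. The convergence is monotone, so it is uniform in $e$ by Dini's theorem. The second relation is Lemma 3(a) with $k_*$ in place of $k$.

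For the last assertion, let $\varphi>0$ be the principal eigenfunction. Integrating $\lambda(U)=U-\mathcal L\varphi/\varphi$ against $\nu$ gives

$$\lambda(U)=\int U\,d\nu-\frac12\int B_*[(\nabla\log\varphi)^{\otimes2}]\,d\nu.$$

The function $\varphi$ is constant only if $U$ is. □

Thus, under the assumptions of Theorem 5 with [G] and $k_*\ge1$, a small fixed error has exponent of order $nh^{k_*/(k_*+1)}$. This is intermediate for every design with $h\to0$ and $T\ge1$.

*Example* Let $d=1$, $a=0$, and $B(x,\theta)=\exp(\theta_1\cos x+\theta_2\sin x)$ for $|\theta|<\frac12$. Take $\theta^*=0$ and $X_0$ uniform on $[0,2\pi)$. Conditions [S1]–[S4] and [G] hold with $k=1$, and no filter is needed.

Here $\mathcal J(s)$ is the lowest eigenvalue of the Mathieu operator $-\frac12\partial_x^2+\frac s4\sin^2x$. It behaves like $s/8$ as $s\to0$. By the harmonic approximation (Simon 1983), it behaves like $\sqrt{s/8}$ as $s\to\infty$. Hence, for every small fixed $\epsilon$,

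$$\lim_{n\to\infty}\frac1{n\sqrt h}\log P[|\hat\theta_n|\ge\epsilon]=-\frac\epsilon{\sqrt8}.$$

The normal approximation would predict the much smaller probability $e^{-n\epsilon^2/8}$.

*Remark 3* When the exponent is large compared with $T$, Theorem 3 and (15) remain true for data generated with any bounded measurable drift, periodic or not. Let $P'$ be the law with such a drift and the same initial distribution. For every $p>1$ and every event $\mathcal A$, Girsanov's theorem and Hölder's inequality give $P'[\mathcal A]\le e^{C_pT}P[\mathcal A]^{1/p}$. The same holds with $P$ and $P'$ exchanged.

## 7 Eigenvalue and density estimates

The lemmas in this section do not depend on the preceding theorems.

### 7.1 Principal eigenvalues

Assume [S1] and [S3], and let $g$ range over a periodic family of type $k$. Put

$$\lambda^s(U)=\inf_{\|\chi\|_2=1}\int_{\mathbb T^d}\Big(\tfrac12B_*[(\nabla\chi)^{\otimes2}]+U\chi^2\Big)dx.$$

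Then

$$|\lambda(U)-\lambda^s(U)|\le C.\tag{19}$$

To see this, write $\mathcal L=\frac12\nabla\cdot B_*\nabla+\tilde a\cdot\nabla$, and let $\varphi>0$ be the principal eigenfunction. Testing its equation against $\varphi$ gives $\lambda\ge\lambda^s-\frac12\|\operatorname{div}\tilde a\|_\infty$. Testing against $\chi^2/\varphi$ and completing the square gives

$$\lambda\le\int\Big(\tfrac12B_*^{-1}\big[(B_*\nabla\chi-\chi\tilde a)^{\otimes2}\big]+U\chi^2\Big)dx.$$

An integration by parts in the cross term yields $\lambda\le\lambda^s+C$.

**Lemma 3** *Let $U=\rho^2|g|^2$ with $\rho>0$. The following hold uniformly in $g$.*

(a) *For $\rho\le1$, $\lambda(U)\asymp\rho^2$. For $\rho\ge1$,*

$$\lambda(U)\asymp\mathfrak m:=\min_x\sum_{|\alpha|\le k}|\rho\,\partial^\alpha g(x)|^{2/(|\alpha|+1)}.$$

(b) *$c\min\{\rho^2,\rho^{2/(k+1)}\}\le\lambda(U)\le C\rho^2$.*

(c) *$\lambda(tU)\ge c\,t^{1/(k+1)}\lambda(U)$ for $t\ge1$.*

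*Proof* Parts (b) and (c) follow from (a).

Fix $\rho_0\ge1$. The closure of the family in $C^k$ is compact and does not contain zero. The eigenvalue is continuous, and it is positive for a nonzero nonnegative potential. Hence $\lambda(\rho_0^2|g|^2)\ge c$. Concavity and $\lambda(U)\le\sup U$ give (a) for $\rho\le\rho_0$.

For $\rho\ge\rho_0$ put $\delta=\mathfrak m^{-1/2}$, so that $\delta\le C\rho^{-1/(k+1)}$. On $|y|\le1$,

$$\delta\rho g(x+\delta y)=p_x(y)+O(\delta).$$

Here $\|p_x\|\ge c$ for every $x$, and $\|p_x\|\le C$ at a point attaining $\mathfrak m$. A test function supported within $\delta$ of that point gives $\lambda^s\le C\delta^{-2}$.

If $\rho_0$ is large, (P) shows that $U\ge c\delta^{-2}$ on a fixed proportion of every ball of radius $\delta$. Poincaré's inequality then gives $\int(|\nabla\chi|^2+U\chi^2)\ge c\delta^{-2}\int\chi^2$ on each such ball. Averaging over the centers yields $\lambda^s\ge c\delta^{-2}$. For large $\rho_0$, (19) completes the proof. □

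**Lemma 4** *Let $U_n=\rho_n^2|g_n|^2$, and suppose that $\lambda_n=\lambda(U_n)$ is bounded or tends to infinity. For $0<\eta<1$ there are $R_0$ and sets $K_n\subset\mathbb T^d$ such that, whenever $\lambda_ns_n\to R\in[R_0,\infty)$,*

$$\limsup_n\sup_xE_xe^{-\int_0^{s_n}U_n(X_t)dt}\le e^{-(1-\eta)R},$$

$$\liminf_n\inf_{x\in K_n}E_x\big[e^{-\int_0^{s_n}U_n(X_t)dt};\,X_{s_n}\in K_n\big]\ge e^{-(1+\eta)R}.$$

*In the first case $K_n=\mathbb T^d$. In the second, $K_n$ is a ball whose radius is a fixed multiple of $\lambda_n^{-1/2}$, and $U_n=O(\lambda_n)$ on $K_n$.*

*Proof* If $\lambda_n$ is bounded, so is $U_n$, by Lemma 3. Harnack's inequality bounds the ratio of the maximum to the minimum of the principal eigenfunction. Both expectations therefore lie between $C^{-1}e^{-\lambda_ns_n}$ and $Ce^{-\lambda_ns_n}$.

Let $\lambda_n\to\infty$. Then $s_n\to0$. By Girsanov's theorem, replacing $\mathcal L$ by $\frac12\nabla\cdot B_*\nabla$ changes the expectations by $o(1)$. Rescale space by $\sqrt{\lambda_n}$ and time by $\lambda_n$. Let $\tilde U$ be the rescaled potential and $Q_t$ the Feynman–Kac semigroup. It is symmetric, and its lowest eigenvalue is $1+o(1)$ by (19). We use the Gaussian bounds of Aronson (1968), which are uniform in $n$.

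Split $Q_t1(x)$ according to whether the endpoint is within distance $Lt$ of $x$. The kernel of $Q_1$ is bounded in $L^2$, so

$$Q_t1(x)\le C(Lt)^{d/2}e^{-(1+o(1))(t-1)}+Ce^{-cL^2t}.$$

Choosing first $L$ and then $R_0$ large gives the upper bound.

For the lower bound, take functions $\chi_j$ supported in balls of radius $M$, with $\sum\chi_j^2=1$ and $\sum|\nabla\chi_j|^2\le CM^{-2}$. Let $\chi$ be the normalized ground state. The energies of the functions $\chi_j\chi$ sum to at most $1+o(1)+CM^{-2}$. So, for a large fixed $M$, one of these balls, say $K$, has Dirichlet eigenvalue $\mu\le1+\eta/2$.

Its normalized eigenfunction $\varphi\ge0$ satisfies $\varphi\le e^\mu Q_1\varphi\le C$ and $\int\tilde U\varphi^2\le2$. Hence $\{\tilde U\le4\}\cap K$ has measure at least $c$. By Taylor's formula, as in (11), $\tilde U=|p_n+o(1)|^2$ on the concentric ball of radius $2M$, with $p_n$ of degree at most $k$. By (P), $p_n$ is bounded. So $\tilde U$ is bounded on that larger ball.

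The lower bound for the heat kernel killed outside the larger ball now shows that the kernel of $Q_1$ is at least $c_M>0$ on $K\times K$. For $x\in K$,

$$Q_t1_K(x)\ge c_M\langle1_K,Q_{t-1}1_K\rangle\ge c_MC^{-2}\langle\varphi,Q_{t-1}\varphi\rangle\ge c_MC^{-2}e^{-\mu(t-1)}.$$

Increasing $R_0$ finishes the proof. □

### 7.2 Transition densities

Assume [S1]. Let $p_\theta^\varepsilon$ be the density of $\xi_0$ given $X_0=x$ under $(\theta,\tau^*)$, where $\varepsilon=\sqrt h$. Let $p_\theta^0$ be the density of $N_d(0,B_\theta(x))$. The argument below uses the representation of the score due to Gobet (2001).

**Lemma 5** *Uniformly in $x$ and the parameters:*

(a) $\big\|\sqrt{p_\theta^\varepsilon}-\sqrt{p_\theta^0}\big\|_2\le C\sqrt h$.

(b) *In $L^2(p_{\theta^*}^\varepsilon)$,*

$$\Big\|\sqrt{p_\theta^\varepsilon/p_{\theta^*}^\varepsilon}-1-\tfrac12G_\theta[\xi^{\otimes2}-B_*]\Big\|\le C\big(D_\theta+h^{1/4}D_\theta^{1/2}+\sqrt h\,|\theta-\theta^*|\big).$$

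*Proof* The variable $\xi_0$ has the law of $Y_1$, where

$$dY_t=\varepsilon a(x+\varepsilon Y_t,\tau^*)\,dt+b(x+\varepsilon Y_t,\theta)\,dw_t,\qquad Y_0=0.$$

For $0\le\varepsilon\le1$, the variable $Y_1$ and its derivatives in $(\theta,\varepsilon)$ are bounded in every Malliavin–Sobolev norm. By ellipticity, its density is positive and its inverse Malliavin matrix has bounded moments of all orders.

Integration by parts (Nualart 2006, Proposition 2.1.4) gives, for $|\alpha|\le2$,

$$\partial_{(\theta,\varepsilon)}^\alpha p_\theta^\varepsilon(y)=p_\theta^\varepsilon(y)\,E[\Pi_\alpha\mid Y_1=y],$$

with weights $\Pi_\alpha$ bounded in $L^4$. Thus the first and second derivatives of $\sqrt{p_\theta^\varepsilon}$ in $(\theta,\varepsilon)$ are bounded in $L^2$. This proves (a).

The bound on the mixed derivative, followed by Taylor expansion of the normal density, gives in $L^2$

$$\sqrt{p_\theta^\varepsilon}-\sqrt{p_{\theta^*}^\varepsilon}=\tfrac12G_\theta[\xi^{\otimes2}-B_*]\sqrt{p_{\theta^*}^0}+O\big(D_\theta+\sqrt h\,|\theta-\theta^*|\big).$$

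By (a), (5) and Schwarz's inequality,

$$\Big\|(1+|\xi|^2)\Big(\sqrt{p_{\theta^*}^\varepsilon}-\sqrt{p_{\theta^*}^0}\Big)\Big\|_2\le Ch^{1/4}.$$

Together these give (b). □
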